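# On the degeneration of topics in hierarchical Completely Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which topics a hierarchical CRM-Poisson model learns from long documents. When the object-specific completely random measure (CRM) is a gamma process, a generalized gamma process or a sum of these, the answer is the vocabulary itself. Fix the vocabulary, and let the word counts be of order $L$. We show that every maximum likelihood base measure is carried exactly by single-word topics, as soon as the count profiles of any two words make an angle larger than a constant times $L^{-1/2}$. This order cannot be improved. As the number of documents grows, the posterior degenerates in the same way for every infinitely active base CRM. Long documents drawn from latent Dirichlet allocation satisfy the hypotheses. On the same documents, a stable object-specific CRM instead places the topics near the span of the true ones.

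## 1 Introduction

A topic model explains a corpus through a few distributions on words, which every document mixes in its own proportions. There is always an uninformative explanation of this kind, in which each word is a topic by itself. A parametric model excludes it by limiting the number of topics. A nonparametric model has to exclude it through its prior and its likelihood.

The hierarchical Dirichlet process (HDP) of Teh et al. (2006) treats the lengths of the documents as given. Models built from unnormalized random measures generate the lengths as well (Zhou & Carin, 2015). Pandey & Dukkipati (2016) collapsed such a hierarchy for arbitrary CRMs at both levels. In their experiments, the object-specific measure is a fixed gamma process, and the base measure ranges over generalized gamma processes (GGP) and their sums (SGGP). They leave the merits of the various choices for further study.

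For latent Dirichlet allocation (LDA; Blei et al., 2003), the posterior is known to contract to the true topics (Nguyen, 2015; Do et al., 2025), and Nguyen (2016) treats the base measure of the HDP. For unnormalized hierarchies, the closest work is that of Zhou & Carin (2015). They observe that the gamma hierarchy reduces to an HDP when lengths are not modelled, and they find experimentally that it matters to learn the scale of the object-specific measure. Zhou et al. (2017) study how CRM-Poisson partitions depend on the sample size. Filstroff et al. (2018) explain why the marginal likelihood of a finite gamma-Poisson model prunes topics. Miller & Harrison (2014) prove that Pitman-Yor mixtures miscount their components. None of these works locates the topics that a hierarchical CRM fits to long documents.

We show that they are the single words. The mass of the base measure controls both the length of a document and its variability. With a light-tailed object-specific CRM, counts of order $L$ force a mass of order $L$, and hence variances of order $L$. Documents that really differ in content have variances of order $L^2$. The model can narrow this gap by splitting its topics into words. We prove that the splitting is complete at a finite length, without any assumption on how the corpus was generated.

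Our contributions are the following:

- We prove an inequality between the likelihood of an arbitrary base measure and that of its split version. It identifies the support of every maximum likelihood estimate, under a separation condition of optimal order.
- We show that the posterior degenerates for every infinitely active base CRM. For the SGGP, we give a finite-sample bound, which is informative even for two documents.
- We show that this happens on LDA corpora, and that a stable object-specific CRM recovers the span of the topics on the same corpora.

## 2 Preliminaries and background

This section sets up the model and records two standard estimates. Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless indicated, they do not depend on the corpus, its size, or the realization of the base measure.

### 2.1 The hierarchical CRM topic model

Fix a vocabulary of $W\ge2$ words. Let $S\subset\mathbb R^W$ be the simplex of topics. Its vertices $e_1,\dots,e_W$ are the *single-word topics*.

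Let $\rho$ and $\bar\rho$ be nonzero measures on $(0,\infty)$ that integrate $\min(z,1)$. Write $\psi(t)=\int(1-e^{-tz})\rho(dz)$, and define $\bar\psi$ in the same way from $\bar\rho$. For a finite measure $\mu$ on $S$, CRM$(\rho,\mu)$ is the random measure with Laplace functional $u\mapsto\exp\{-\int\psi(u(\tau))\mu(d\tau)\}$ (Kingman, 1967). The model of Pandey & Dukkipati (2016) for $n$ documents is

$$
\Phi\sim\mathrm{CRM}(\rho,\mu),\qquad \Lambda_i\mid\Phi\sim\mathrm{CRM}(\bar\rho,\Phi),\qquad N_i\mid\Lambda_i\sim\text{Poisson Process}(\Lambda_i).
$$

Each point $\tau$ of $N_i$, counted with multiplicity, emits the word $v$ with probability $\tau_v$. We call the pair $(\tau,v)$ a *token*. The vector of word counts of document $i$ is $X_i$, and its observed value is $m_i=(m_{i1},\dots,m_{iW})$. We write $P(m\mid\phi)=\mathbb P(X_1=m\mid\Phi=\phi)$ and $|m|=\sum_vm_v$.

### 2.2 Tables and tempered measures

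Put

$$
G(x)=-\bar\psi(1-x)=-\bar\psi(1)+\sum_{j\ge1}g_jx^j,\qquad g_j=\int\frac{e^{-z}z^j}{j!}\,\bar\rho(dz)>0 .
$$

Given $\Phi=\phi$, the tokens of a document are grouped into tables. The tables with $j$ tokens and topic in $d\tau$ form a Poisson process with mean $g_j\phi(d\tau)$ (Pandey & Dukkipati, 2016, Section 3.1). Hence

$$
\sum_mP(m\mid\phi)z^m=\exp\int_SG(\tau\cdot z)\,\phi(d\tau),\qquad z^m=\prod_vz_v^{m_v}. \tag{1}
$$

In particular, an atom of weight $\beta$ produces $k$ tokens in a document with probability $f_\beta(k)=[x^k]e^{\beta G(x)}$.

Let $r$ be the radius of convergence of $G$. We call $\bar\rho$ **tempered** if $r>1$ and $G'(x)\to\infty$ as $x\uparrow r$. In this case, for every $u\ge0$, the equation $xG'(x)=u$ has a unique solution $x=\xi(u)$ in $[0,r)$. The function $\xi$ is continuous and increases to $r$.

**Note:** The GGP has Lévy measure $\theta z^{-1-d}e^{-z}dz/\Gamma(1-d)$ with $0\le d<1$, and $d=0$ is the gamma process. Here $G'(x)=\theta(2-x)^{d-1}$, so every GGP and every SGGP is tempered. So is every CRM with bounded jumps, such as the beta process. The stable CRM, $\bar\psi(t)=t^\alpha$, has $r=1$ and is not tempered.

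**Lemma 2.1.** *Let $\bar\rho$ be tempered and $R>0$. There is $c>0$ such that, for all $\beta>0$ and all integers $0\le k\le R\beta$, with $x=\xi(k/\beta)$ and $0^0=1$,*
$$
f_\beta(k)\,x^ke^{-\beta G(x)}\ge c\,(1+k)^{-1/2}.
$$

**Lemma 2.2.** *Let $\bar\rho$ be arbitrary, let $\rho$ have infinite mass, and let $t_1,\dots,t_K$ be distinct points in the support of $\mu$. Fix $\varepsilon,N,b_{\max}>0$. Then the prior probability of the event*
$$
P(m\mid\Phi)\ge e^{-\varepsilon}P\Big(m\Bigm|\sum_kb_k\delta_{t_k}\Big)\quad\text{for all }|m|\le N
$$
*is bounded away from zero, uniformly over $b\in[0,b_{\max}]^K$.*

## 3 The likelihood of the base measure

In Sections 3 and 4, $\bar\rho$ is tempered. We treat a single document first, and then a corpus. The proofs are collected in the appendix.

### 3.1 Splitting the topics of one document

For a finite measure $\phi$ on $S$, define

$$
\beta_v=\int\tau_v\,\phi(d\tau),\qquad \phi^\circ=\sum_v\beta_v\delta_{e_v},\qquad I_{vw}=\int\tau_v\tau_w\,\phi(d\tau),\qquad I=\sum_{v\ne w}I_{vw}.
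$$

The *split measure* $\phi^\circ$ has the same mass and the same mean word counts as $\phi$. The number $I_{vw}$ measures how much the words $v$ and $w$ share topics. We have $I\le\phi(S)$, and $I=0$ exactly when $\phi=\phi^\circ$.

To keep track of the topics that are actually used, we also need a weighted likelihood. For $0\le\eta\le1$, let

$$
P_\eta(m\mid\phi)=\mathbb E\Big[\mathbf 1\{X_1=m\}\prod_{(\tau,v)}\big(1+\eta(1-\tau_v)\big)\Bigm|\Phi=\phi\Big],
$$

where the product runs over the tokens of the first document. Thus $P_0=P$.

**Proposition 3.1.** *For each $R>0$, there are $c,C,\eta_0>0$, depending only on $\bar\rho$, $W$ and $R$, with the following property. If $\beta_v\ge b>0$ and $m_v\le R\beta_v$ for all $v$, and $0\le\eta\le\eta_0$, then*
$$
\log\frac{P_\eta(m\mid\phi)}{P(m\mid\phi^\circ)}\le-\sum_{v\ne w}I_{vw}\left[c\Big(\frac{m_v}{\beta_v}-\frac{m_w}{\beta_w}\Big)^2-\frac Cb-C\eta\right].
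$$

**Note:** There is no additive error term, since the error is itself proportional to $I$. This is what allows an exact conclusion at finite length. A large deviation estimate would only show that the topics are close to single words.

### 3.2 Splitting the topics of a corpus

Fix $\delta>0$, $\omega\in(0,1]$ and $\lambda_0\ge0$ such that

$$
\omega\,G(r-)+(1-\omega)\,G(0)>\lambda_0 . \tag{2}
$$

Since $G(r-)>G(1)=0$, this holds for $\omega$ near $1$ and $\lambda_0$ small. For the gamma process, $G(r-)=\infty$ and (2) is no restriction.

We call a corpus **$L$-regular** if all $m_{iv}\le L$, and each word occurs at least $\delta L$ times in each of at least $\omega n$ documents. The other counts may be zero.

The *profile* of the word $v$ is the vector $m^{(v)}=(m_{1v},\dots,m_{nv})$. Let $\Delta_{vw}$ be the squared sine of the angle between $m^{(v)}$ and $m^{(w)}$, and let $\Delta=\min_{v\ne w}\Delta_{vw}$. Finally, let

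$$
M_\lambda=\sup_{\beta\in[0,\infty)^W}\ \prod_{v=1}^W\Big(e^{-n\lambda\beta_v}\prod_{i=1}^nf_{\beta_v}(m_{iv})\Big).
$$

This is the best penalized likelihood that single-word topics can achieve. The penalty will absorb the tail of the base CRM in Section 4.

**Theorem 3.2.** *There are $c,C,\eta_0,L_0>0$, depending only on $\bar\rho,W,\delta,\omega,\lambda_0$, such that the following holds for every $n$, every $L\ge L_0$, every $L$-regular corpus and every $\lambda\in[0,\lambda_0]$.*

*(a) The supremum $M_\lambda$ is attained. Every $\phi$ with $e^{-n\lambda\phi(S)}\prod_iP(m_i\mid\phi)\ge M_\lambda$ satisfies $cL\le\beta_v\le CL$ for all $v$.*

*(b) For every finite measure $\phi$ and every $0\le\eta\le\eta_0$,*
$$
e^{-n\lambda\phi(S)}\prod_{i=1}^nP_\eta(m_i\mid\phi)\le M_\lambda\exp\Big\{-n\sum_{v\ne w}I_{vw}\Big(c\Delta_{vw}-\frac CL-C\eta\Big)\Big\}. \tag{3}
$$

With these constants, put $C_0=\max(L_0,4C/c)$. We call an $L$-regular corpus **dispersed** if $\Delta\ge C_0/L$. Since $\Delta\le1$, this implies $L\ge L_0$. For such a corpus, (3) with $\lambda=\eta=0$ bounds the likelihood by $M_0e^{-cn\Delta I/2}$, which gives the following result.

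**Corollary 3.3.** *For a dispersed corpus, the likelihood $\prod_iP(m_i\mid\phi)$ attains its maximum over all finite measures on $S$. Every maximizer has the form $\sum_v\hat\beta_v\delta_{e_v}$, with $cL\le\hat\beta_v\le CL$.*

**Note:** Theorem 3.2 is also informative when some profiles are proportional. By (a) and (b), every $\phi$ with likelihood at least $M_0$ satisfies $\sum_{v\ne w}I_{vw}\Delta_{vw}\le C$. Hence $I_{vw}/\beta_v\le C/(L\Delta_{vw})$, and only words with nearly proportional profiles can share topics to an appreciable extent.

The order $1/L$ in the definition of a dispersed corpus is the right one.

**Proposition 3.4.** *Let $W=n=2$, $j\ge1$, $k=2j^2$ and $L=2k$. The corpus $m_1=(k+j,k-j)$, $m_2=(k-j,k+j)$ is $L$-regular with $\delta=1/4$ and $\omega=1$, and it has $\Delta\ge2/L$. For every $\phi$, the one-topic measure $\phi(S)\delta_{(1/2,1/2)}$ has likelihood at least that of $\phi$.*

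**Example 1: The gamma process.** Here $G(x)=-\log(2-x)$, and $f_\beta$ is negative binomial with parameters $\beta$ and $1/2$. On a dispersed corpus, the fitted model makes the counts of different words independent. Given the length, it is the Dirichlet compound multinomial model of Madsen et al. (2005), which has no topics. The estimated probability of word $v$ in document $i$ is

$$
\frac{m_{iv}+\hat\beta_v}{|m_i|+\sum_w\hat\beta_w}.
$$

Since $\hat\beta_v\ge cL$, the shrinkage towards the corpus does not fade as the documents become longer.

## 4 The posterior distribution of the topics

One may hope that a suitable base CRM prevents the degeneration. To examine this, let

$$
D=\sum_{(\tau,v)}(1-\tau_v),
$$

where the sum runs over all tokens of the corpus. This is the expected number of words that would change if every token were redrawn from its own topic. An $L$-regular corpus has at least $W\omega\delta nL$ tokens. Thus $D=o(nL)$ means that almost every token has a topic that is almost entirely concentrated on its own word.

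**Proposition 4.1.** *Let $\Phi$ have any prior on finite measures. Let the corpus be dispersed, with marginal probability $Z>0$. Then, for $0\le\lambda\le\lambda_0$,*
$$
\mathbb E[D\mid X=m]\le\frac C\Delta\,\log\frac{M_\lambda\,\mathbb E\,e^{n\lambda\Phi(S)}}{Z},
$$
*where $C$ does not depend on the prior.*

A prior can therefore avoid the degeneration only by predicting the corpus much worse than the single-word topics do. The usual CRM priors do not.

**Theorem 4.2.** *(a) Let $\rho$ have infinite mass, and let the support of $\mu$ contain $e_1,\dots,e_W$. For fixed $L$, uniformly over dispersed corpora,*
$$
\frac1n\,\mathbb E[D\mid X=m]\to0\qquad(n\to\infty).
$$

*(b) Let $\mu$ be a Dirichlet distribution, and let $\rho(dz)=\sum_q\theta_qz^{-1-d_q}e^{-z}dz/\Gamma(1-d_q)$ be an SGGP with largest discount $d<1$. For every dispersed corpus with $n\lambda_0\ge1$,*
$$
\mathbb E[D\mid X=m]\le\frac C\Delta\big(n^d+\log(nL)\big),
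$$
*where $C$ may also depend on $\rho$ and $\mu$.*

**Note:** Part (a) remains true if $(\rho,\mu)$ is random and satisfies the hypotheses almost surely. It thus covers priors on the masses and discounts of the SGGP, as well as further levels of infinitely active CRMs above $\Phi$.

**Example 2: The SGGP-Gamma-Poisson process.** With a gamma object-specific measure, we may take $\lambda_0=1$, so (b) holds for every $n$. If $\Delta$ stays bounded below, then $\mathbb E[D\mid X=m]/(nL)\to0$ however $nL$ tends to infinity. For two documents, it is $O(\log L/L)$.

This includes the Gamma-Gamma-Poisson process, whose normalization is an HDP with a gamma prior on the concentration (Zhou & Carin, 2015; Catalano & Del Sole, 2025). The two models have different posteriors, because in the unnormalized model the lengths are evidence about the concentration.

## 5 Results for LDA corpora

We now compare object-specific measures on corpora that do have topics.

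### 5.1 Evaluation

Let $2\le K<W$, and let $t_1,\dots,t_K\in S$ be distinct topics with positive entries and linear span $V$. We assume that the $W$ vectors $(t_{1v},\dots,t_{Kv})$ are pairwise non-proportional, and that no $e_v$ lies in $V$. All of this holds almost surely for independent Dirichlet topics.

The documents are independent, with the following law $P_*$. The length is uniform on the integers in $[L/2,L]$. Independently, $\vartheta\sim\mathrm{Dirichlet}(\gamma_1,\dots,\gamma_K)$, and the words are drawn independently from $\sum_k\vartheta_kt_k$.

Fix $0<\epsilon<\min_v\operatorname{dist}(e_v,V)$, and let $S_\epsilon=\{\tau\in S:\operatorname{dist}(\tau,V)\ge\epsilon\}$. We evaluate a model by $F_n$, the posterior expected fraction of tokens whose topic lies in $S_\epsilon$. For the true assignment of topics, this fraction is zero.

### 5.2 Varying the object-specific CRM

In both results, $\rho$ is any Lévy measure of infinite mass, and $\mu$ has full support.

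**Theorem 5.1.** *Let $\bar\rho$ be tempered, and let $L$ be fixed and large enough. Almost surely, the corpus is dispersed for all large $n$. Consequently, the maximum likelihood topics are eventually exactly $e_1,\dots,e_W$, and $F_n\to1$.*

**Theorem 5.2.** *Let $\bar\psi(t)=t^\alpha$, where $0<\alpha<1$ and $\alpha/(1-\alpha)<\min_k\gamma_k$. Then there is a constant $C$ such that, for all large $L$,*
$$
\limsup_{n\to\infty}\ \mathbb E_*[F_n]\le\frac C{\log L}.
$$

**Note:** Up to a constant, the stable Lévy measure differs from that of the GGP with discount $\alpha$ only by the factor $e^{-z}$. The two have the same small jumps, and hence the same power-law index. Neither model is correctly specified for LDA. Theorem 5.2 concerns the span of the topics, and does not claim that the individual $t_k$ are recovered.

## 6 Conclusion

Hierarchical CRMs are usually chosen for the power laws generated by their small jumps. For long documents, the large jumps of the object-specific measure decide whether topics are learned at all. With a fixed tempered measure, the fitted topics are the words, whichever infinitely active base CRM is used. With a stable measure of suitable index, the span of the topics is recovered.

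Our statements concern the exact likelihood and posterior, rather than the output of a particular sampler. The constants depend on the vocabulary, so we make no quantitative claim about sparse corpora such as NIPS. They also depend on $\bar\rho$, so models that learn its scale, as in Zhou & Carin (2015), are not covered. Neither are object-specific measures that are neither tempered nor stable.

## Appendix

**Proof of Lemma 2.1**

This is the classical saddlepoint argument (Daniels, 1954). The left side equals $\mathbb P(Y=k)$, where $Y=\sum_jjY_j$ and the $Y_j$ are independent Poisson variables with means $\beta g_jx^j$. For $k=0$, this probability is $1$.

Let $k\ge1$ and $x^*=\xi(R)$. Since $\beta xG'(x)=k$,

$$
k/G'(x^*)\le\beta x\le k/g_1. \tag{4}
$$

Hence $Y$ has mean $k$, and its variance $\sigma^2$ and third cumulant lie in $[k,Ck]$. Moreover, for $|t|\le\pi$,

$$
|\mathbb Ee^{itY}|\le e^{-\beta g_1x(1-\cos t)}\le e^{-ckt^2}.
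$$

By Fourier inversion,

$$
\sigma\,\mathbb P(Y=k)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\mathbb E\,e^{iy(Y-k)/\sigma}\,dy .
$$

The integrand equals $\exp\{-y^2/2+O(|y|^3/\sqrt k)\}$, and its modulus is at most $e^{-cy^2}$. By dominated convergence, $\sigma\mathbb P(Y=k)\to(2\pi)^{-1/2}$ along every admissible sequence with $k\to\infty$. This proves the bound for $k\ge k_0$.

For $k<k_0$, the means of the $Y_j$ sum to at most $k$. So (4) gives $\mathbb P(Y=k)\ge e^{-k}(\beta g_1x)^k/k!\ge c$. ∎

**Proof of Lemma 2.2**

Let $0<\gamma<1$. Choose disjoint neighbourhoods $U_k$ of $t_k$ in $S$ on which $\tau\ge(1-\gamma)t_k$ coordinatewise, and let $U_0$ be the rest of $S$. Suppose that $\phi(U_0)\le\gamma$, and that $b_k\le\phi(U_k)\le b_k+\gamma$ for $k\ge1$. The generating function (1) equals

$$
e^{-\bar\psi(1)\phi(S)}\exp\sum_{j\ge1}g_j\int(\tau\cdot z)^j\phi(d\tau).
$$

Comparing coefficients, we get

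$$
P(m\mid\phi)\ge e^{-(K+1)\gamma\bar\psi(1)}(1-\gamma)^{|m|}\,P\Big(m\Bigm|\sum_kb_k\delta_{t_k}\Big).
$$

For small $\gamma$, the prefactor is at least $e^{-\varepsilon}$ for all $|m|\le N$.

The variables $\Phi(U_k)$ are independent. At any positive time, a driftless subordinator with infinite Lévy measure has support $[0,\infty)$ (Sato, 1999, Theorem 24.10). Each interval $[b_k,b_k+\gamma]$ contains one of finitely many intervals $(j\gamma/2,(j+1)\gamma/2)$. Hence the event in the lemma always contains one of finitely many events of positive probability.

These events do not depend on $(\rho,\mu)$, so the lemma also holds for mixtures over $(\rho,\mu)$. ∎

**Proof of Proposition 3.1**

Put $u_v=m_v/\beta_v$ and $x_v=\xi(u_v)$, so that $x_v\le x^*:=\xi(R)$. Choose $\eta_0\le1$ with $(1+\eta_0)x^*<r$. For a real vector $y$, write

$$
\mathcal E(y)=\sum_{v\ne w}I_{vw}(y_v-y_w)^2 .
$$

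Since $x\mapsto xG'(x)$ is Lipschitz on $[0,x^*]$, we have $\mathcal E(u)\le C\mathcal E(x)$. It is therefore enough to bound the log-ratio by $-c\mathcal E(x)+C(1/b+\eta)I$.

*Step 1: a common contour.* Let $\tau^\eta_v=\tau_v(1+\eta(1-\tau_v))$. As in (1), the generating function of $P_\eta(\cdot\mid\phi)$ is $\exp\int G(\tau^\eta\cdot z)\phi(d\tau)$. For $t\in[-\pi,\pi]^W$, let $z_v=x_ve^{it_v}$ and

$$
A(t)=\int G(\tau^\eta\cdot z)\,\phi(d\tau),\qquad A^\circ(t)=\sum_v\beta_vG(z_v),\qquad B(t)=A^\circ(t)-A(t).
$$

Fourier inversion gives $P_\eta(m\mid\phi)x^m=e^{A(0)}p$, where

$$
p=(2\pi)^{-W}\int e^{A(t)-A(0)-im\cdot t}\,dt .
$$

In the same way, $P(m\mid\phi^\circ)x^m=e^{A^\circ(0)}p^\circ$. Here $x^m>0$, because $x_v=0$ only when $m_v=0$. Thus

$$
\log\frac{P_\eta(m\mid\phi)}{P(m\mid\phi^\circ)}=-B(0)+\log\frac p{p^\circ}\le-B(0)+\frac{|p-p^\circ|}{p^\circ}. \tag{5}
$$

Under $\phi^\circ$, the counts of different words are independent. So Lemma 2.1 gives

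$$
p^\circ\ge c\prod_v(1+m_v)^{-1/2}. \tag{6}
$$

*Step 2: the gain from splitting.* Let $J(\tau,z)=\sum_v\tau_vG(z_v)-G(\tau\cdot z)$. Since $|\tau^\eta\cdot z-\tau\cdot z|\le\eta x^*\sum_{v\ne w}\tau_v\tau_w$, we have, for all $t$,

$$
\Big|B(t)-\int J(\tau,z)\,\phi(d\tau)\Big|\le C\eta I. \tag{7}
$$

On $[0,r)$ we have $G''\ge2g_2$. Hence

$$
J(\tau,x)\ge g_2\sum_v\tau_v(x_v-\tau\cdot x)^2=\frac{g_2}2\sum_{v\ne w}\tau_v\tau_w(x_v-x_w)^2,
$$

and therefore

$$
B(0)\ge\tfrac12g_2\,\mathcal E(x)-C\eta I. \tag{8}
$$

*Step 3: the variation of $B$.* Let $h=z-x$ and $\|h\|=\max_v|h_v|$. For $0\le s\le1$, the coordinates of $y=x+sh$ have modulus at most $x^*$, and

$$
\frac d{ds}J(\tau,y)=\sum_v\tau_vh_v\big(G'(y_v)-G'(\tau\cdot y)\big).
$$

The modulus of this derivative is at most

$$
G''(x^*)\,\|h\|\sum_{v\ne w}\tau_v\tau_w\big(|x_v-x_w|+2\|h\|\big).
$$

Put $Q(t)=\sum_vm_vt_v^2$. By (4), $|h_v|^2\le x_v^2t_v^2\le x^*m_vt_v^2/(g_1b)$, so $\|h\|^2\le CQ(t)/b$. We integrate over $s$ and $\phi$, and use the Cauchy-Schwarz inequality and (7). This gives

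$$
|B(t)-B(0)|\le C\,(1+Q(t))\,\Theta,\qquad \Theta=\sqrt{I\mathcal E(x)/b}+I/b+\eta I. \tag{9}
$$

*Step 4: comparing the integrals.* As power series in $z$, both $A$ and $A^\circ$ have nonnegative non-constant coefficients. In both, the coefficient of $z_v$ is at least $g_1\beta_v$. By (4), the real parts of $A(t)-A(0)$ and $A^\circ(t)-A^\circ(0)$ are therefore at most

$$
-g_1\sum_v\beta_vx_v(1-\cos t_v)\le-cQ(t).
$$

For complex $a,a'$, we have $|e^a-e^{a'}|\le|a-a'|e^{\max(\operatorname{Re}a,\operatorname{Re}a')}$. Together with (9), this yields

$$
|p-p^\circ|\le C\Theta\int_{[-\pi,\pi]^W}(1+Q)e^{-cQ}\,dt\le C\Theta\prod_v(1+m_v)^{-1/2}.
$$

By (6), the last term of (5) is at most $C\Theta$. Finally, $C\sqrt{I\mathcal E(x)/b}\le\frac14g_2\mathcal E(x)+C'I/b$, so (5) and (8) give the result. ∎

**Proof of Theorem 3.2**

We take $L_0\ge2$.

*Step 1: a lower bound for $M_\lambda$.* For each word, the function

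$$
H_v(b)=\frac1n\sum_iG\big(\xi(m_{iv}/b)\big)
$$

is continuous and non-increasing in $b>0$. By regularity and (2), there is $c_1>0$ such that

$$
H_v(c_1L)\ge\omega\,G(\xi(\delta/c_1))+(1-\omega)G(0)>\lambda_0 .
$$

Also $H_v(L/G'(1))\le G(1)=0$. Hence there is $b_v\in[c_1L,L/G'(1)]$ with $H_v(b_v)=\lambda$.

Put $x_{iv}=\xi(m_{iv}/b_v)$ and $x^*=\xi(1/c_1)<r$. Then

$$
x_{iv}\le x^*,\qquad \sum_iG(x_{iv})=n\lambda,\qquad \sum_ix_{iv}\ge\omega n\,\xi(\delta G'(1)). \tag{10}
$$

Let $\ell^*=-\sum_{i,v}m_{iv}\log x_{iv}$, with $0\log0=0$. Lemma 2.1, applied with the weights $b_v$, and (10) give

$$
\log M_\lambda\ge\ell^*-Cn\log L. \tag{11}
$$

*Step 2: weights that are not of order $L$.* For $y\in[0,r)^W$, equation (1) and Jensen's inequality give

$$
P(m\mid\phi)\,y^m\le\exp\sum_v\beta_vG(y_v).
$$

Apply this to document $i$ with $y_v=s_vx_{iv}$, where $0<s_v<r/x^*$. Since $\phi(S)=\sum_v\beta_v$, (10) yields

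$$
\sum_i\log P(m_i\mid\phi)-n\lambda\phi(S)\le\ell^*+\sum_vT_v,
$$

where

$$
T_v=\beta_v\sum_i\big(G(s_vx_{iv})-G(x_{iv})\big)-m_{\cdot v}\log s_v,\qquad m_{\cdot v}=\sum_im_{iv}\in[\omega\delta nL,\,nL].
$$

Fix $s\in(1,r/x^*)$. For a small constant $c_2$ and a large constant $C_2$, we choose $s_v$ as follows.

- If $\beta_v<c_2L$, take $s_v=s$. Then $T_v\le c_2nL\,(G(sx^*)-G(0))-\omega\delta nL\log s\le-cn(L+\beta_v)$.
- If $\beta_v>C_2L$, take $s_v=1/2$. Since $G(x/2)-G(x)\le-g_1x/2$, (10) gives $T_v\le-cn\beta_v+nL\log2\le-c'n(L+\beta_v)$.
- Otherwise take $s_v=1$, so that $T_v=0$.

Suppose that $\beta\notin[c_2L,C_2L]^W$. At least one word falls in the first two cases, and the words in the third case contribute at most $WC_2L$ to $\phi(S)$. Hence $\sum_vT_v\le-c_3n(L+\phi(S))$ for some $c_3>0$.

We also have $P_\eta(m_i\mid\phi)\le e^{\eta WL}P(m_i\mid\phi)$. For $\eta_0$ small and $L_0$ large, (11) therefore gives

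$$
e^{-n\lambda\phi(S)}\prod_iP_\eta(m_i\mid\phi)\le M_\lambda\,e^{-c_3n(L/2+\phi(S))}. \tag{12}
$$

Since $0<M_\lambda\le1$ and $f_\beta(k)$ is continuous in $\beta$, this proves (a). Since $\sum_{v\ne w}I_{vw}\Delta_{vw}\le\phi(S)$, it also proves (3) for such $\phi$, provided that $c\le c_3$.

*Step 3: weights of order $L$.* Now let $\beta\in[c_2L,C_2L]^W$. Proposition 3.1 applies to every document, with $R=1/c_2$ and $b=c_2L$. The squared distance from $m^{(v)}$ to the line spanned by $m^{(w)}$ is $\|m^{(v)}\|_2^2\Delta_{vw}$. Hence

$$
\sum_i\Big(\frac{m_{iv}}{\beta_v}-\frac{m_{iw}}{\beta_w}\Big)^2\ge\frac{\|m^{(v)}\|_2^2}{\beta_v^2}\,\Delta_{vw}\ge\frac{\omega\delta^2}{C_2^2}\,n\Delta_{vw}.
$$

Sum the inequality of Proposition 3.1 over the documents. Since $\phi^\circ(S)=\phi(S)$, we have $e^{-n\lambda\phi(S)}\prod_iP(m_i\mid\phi^\circ)\le M_\lambda$, and (3) follows. ∎

**Proof of Proposition 3.4**

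We have $k-j\ge L/4$, and

$$
\Delta=\Big(\frac{2kj}{k^2+j^2}\Big)^2=\frac{2k}{(k+1/2)^2}\ge\frac2L .
$$

The law of the length $|X_1|$ depends only on $\phi(S)$. Given $\Lambda_1$, the two counts are independent Poisson variables. Hence, given $\phi$ and $|X_1|=2k$, the first count is a mixture of binomials.

Write the success probability as $e^y/(2\cosh y)$. The average of the binomial probabilities of $k+j$ and $k-j$ is then

$$
\binom{2k}{k+j}4^{-k}\,\frac{\cosh(2jy)}{(\cosh y)^{2k}},
$$

and it is zero when the success probability is $0$ or $1$. For $y\ge0$, we have $2j\tanh(2jy)\le4j^2\tanh y=2k\tanh y$. Integrating shows that the last fraction is at most $1$.

By the arithmetic-geometric mean inequality, the product of the two mixed probabilities is at most $\big(\binom{2k}{k+j}4^{-k}\big)^2$. This is its value for the single topic $(1/2,1/2)$. ∎

**Proof of Proposition 4.1**

With the constants of Theorem 3.2, take $\eta=\Delta\min(1,\eta_0,c/(4C))$. The exponent in (3) is then at most zero. Since $e^{u/2}\le1+u$ on $[0,1]$,

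$$
\mathbb E\big[e^{\eta D/2}\mid X=m\big]\le\frac1Z\,\mathbb E\prod_iP_\eta(m_i\mid\Phi)\le\frac{M_\lambda\,\mathbb E\,e^{n\lambda\Phi(S)}}Z .
$$

Jensen's inequality completes the proof. ∎

**Proof of Theorem 4.2**

(a) Take $\lambda=0$, and let $\hat\beta\in[cL,CL]^W$ attain $M_0$. Apply Lemma 2.2 to $\sum_v\hat\beta_v\delta_{e_v}$, with $N=WL$. It gives $Z\ge c_{\varepsilon,L}\,e^{-\varepsilon n}M_0$, where $c_{\varepsilon,L}>0$ does not depend on $n$ or on the corpus. Since $1/\Delta\le L/C_0$, Proposition 4.1 gives

$$
\mathbb E[D\mid X=m]\le CL\,(\varepsilon n-\log c_{\varepsilon,L}).
$$

Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. The same proof applies to mixtures over $(\rho,\mu)$, since Lemma 2.2 does.

(b) Take $n\lambda=1-1/L$, so that $\lambda\le\lambda_0$. Then

$$
\log\mathbb E\,e^{n\lambda\Phi(S)}=\sum_q\theta_q\int_0^{1-1/L}(1-y)^{d_q-1}dy\le C\log L .
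$$

It remains to bound $Z$ from below. Mark each atom of $\Phi$ with the $n\times W$ matrix of counts that it produces. By the marking theorem, the atoms with a nonzero mark form a Poisson process of total mean $\psi(n\bar\psi(1))$. One way to produce the corpus is to have exactly $W$ such atoms, the $v$-th of which produces all occurrences of the word $v$ and nothing else. Therefore

$$
Z\ge e^{-\psi(n\bar\psi(1))}\prod_v\Big(\int\tau_v^{m_{\cdot v}}\mu(d\tau)\Big)\Big(\int\prod_if_\beta(m_{iv})\,\rho(d\beta)\Big).
$$

The first integral is a moment of order at most $nL$ of a beta distribution, so it is at least $(nL)^{-C}$.

For the second integral, let $\hat\beta\in[cL,CL]^W$ attain $M_\lambda$, and restrict to $\beta\in[\hat\beta_v,\hat\beta_v+1/n]$. The function $e^{\beta\bar\psi(1)}f_\beta(k)$ is a polynomial in $\beta$ with nonnegative coefficients. On this interval, we thus have

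$$
\prod_if_\beta(m_{iv})\ge e^{-\bar\psi(1)}\prod_if_{\hat\beta_v}(m_{iv}).
$$

On the same interval, the density of $\rho$ is at least $cL^{-2}e^{-\hat\beta_v}\ge c'L^{-2}e^{-n\lambda\hat\beta_v}$. Combining these bounds,

$$
Z\ge e^{-\psi(n\bar\psi(1))}(nL)^{-C}M_\lambda .
$$

Since $\psi(t)\le C(t^d+\log(1+t))$, the result follows from Proposition 4.1. ∎

**Proof of Theorem 5.1**

Take $\lambda_0=0$ and $\delta=\frac14\min_{k,v}t_{kv}$, and choose $\omega<1$ satisfying (2).

As $L\to\infty$, the bounded vector $X_1/L$ converges in law to $Y=U\sum_k\vartheta_kt_k$, where $U$ is uniform on $[1/2,1]$ and independent of $\vartheta$. Each $Y_v$ is at least $2\delta$. No two of the variables $Y_v$ are proportional, by the assumption on the topics and the full support of $\vartheta$. Hence

$$
\Delta_0=\min_{v\ne w}\Big(1-\frac{(\mathbb EY_vY_w)^2}{\mathbb EY_v^2\ \mathbb EY_w^2}\Big)>0 .
$$

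For large $L$, the same minimum computed for $X_1$ exceeds $\Delta_0/2\ge C_0/L$, and $P_*(X_{1v}\ge\delta L)>\omega$ for each $v$. By the strong law of large numbers, the corpus is almost surely dispersed for all large $n$, and Corollary 3.3 applies.

A token $(\tau,v)$ with $\tau\notin S_\epsilon$ satisfies

$$
\sqrt2\,(1-\tau_v)\ge\|\tau-e_v\|_2\ge\operatorname{dist}(e_v,V)-\epsilon>0 .
$$

Thus $1-F_n\le C\,\mathbb E[D\mid X]/(nL)$, which tends to zero by Theorem 4.2(a). ∎

**Proof of Theorem 5.2**

The proof combines a change of measure in the manner of Schwartz (1965) with an anti-concentration bound of Kolmogorov-Rogozin type (Rogozin, 1961). Both are derived below. Throughout, $L$ is large.

*Step 1: the model fits $P_*$ at a bounded cost.* Let $\phi_0=L^\alpha\sum_k\delta_{t_k}$. Given $\phi_0$, we have $\Lambda_1=L\sum_kY_k\delta_{t_k}$, where the $Y_k$ are independent with Laplace transform $e^{-t^\alpha}$. Their density $s_\alpha$ is continuous and positive on $(0,\infty)$, and $-\log s_\alpha(x)=O(x^{-\alpha/(1-\alpha)})$ as $x\downarrow0$ (Zolotarev, 1986, Section 2.5).

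Write $Y=y\vartheta$ with $y=\sum_kY_k$. For $y\in[1/4,2]$, the joint density of $(y,\vartheta)$ satisfies

$$
y^{K-1}\prod_ks_\alpha(y\vartheta_k)\ge h_0(\vartheta):=\exp\Big(-C\sum_k\vartheta_k^{-\alpha/(1-\alpha)}\Big).
$$

For an integer $N\in[L/2,L]$, we have

$$
\int_{1/4}^2\frac{e^{-Ly}(Ly)^N}{N!}\,dy=\frac1L\,\mathbb P\big(L/4\le\mathrm{Gamma}(N+1,1)\le2L\big)\ge\frac1{2L}\ge\frac16P_*(|X_1|=N).
$$

It follows that

$$
P(m\mid\phi_0)\ge\frac16\,P_*(|X_1|=|m|)\int\mathrm{Mult}\Big(m;|m|,\sum_k\vartheta_kt_k\Big)h_0(\vartheta)\,d\vartheta .
$$

The probability $P_*(m)$ is the same expression without the factor $1/6$, and with the Dirichlet density $h$ in place of $h_0$. By the log-sum inequality,

$$
\mathrm{KL}\big(P_*\,\|\,P(\cdot\mid\phi_0)\big)\le H:=\log6+\int h\log(h/h_0).
$$

The constant $H$ does not depend on $L$. It is finite because $\alpha/(1-\alpha)<\min_k\gamma_k$.

Let $\mathbb P$ be the joint law of the counts and the latent variables under the model. Let $\mathbb Q$ be their law when the counts are drawn from $P_*$ and the latent variables from the posterior. Then $d\mathbb Q/d\mathbb P=\prod_iP_*(X_i)/Z(X)$. Lemma 2.2 gives $Z(X)\ge c_Le^{-n}\prod_iP(X_i\mid\phi_0)$ whenever all lengths are at most $L$. By the law of large numbers,

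$$
\mathbb Q\big(d\mathbb Q/d\mathbb P\le e^{(H+3)n}\big)\to1\qquad(n\to\infty). \tag{13}
$$

*Step 2: topics far from $V$ rarely produce counts near $V$.* Define

$$
E_i=\big\{N_i(S_\epsilon)\ge L^{5/6},\ \operatorname{dist}(X_i,V)\le L^{2/3}\big\}.
$$

We claim that, for every finite measure $\phi$,

$$
\mathbb P(E_i\mid\Phi=\phi)\le CL^{-\alpha/24}. \tag{14}
$$

Let $T=\phi(S_\epsilon)$. The generating function of $N_i(S_\epsilon)$ is $e^{-T(1-z)^\alpha}$. Hence, for $k>0$,

$$
\mathbb P(N_i(S_\epsilon)\ge k\mid\phi)\le2\,\mathbb E\big[1-e^{-N_i(S_\epsilon)/k}\mid\phi\big]\le2Tk^{-\alpha}.
$$

Taking $k=L^{5/6}$ proves (14) when $T\le L^{3\alpha/4}$.

Now let $T>L^{3\alpha/4}$, and put $\epsilon'=\epsilon/\sqrt W$. Among the vectors of an orthonormal basis of $V^\perp$ and their negatives, there is one, say $\zeta$, with

$$
\phi\{\tau:\zeta\cdot\tau\ge\epsilon'\}\ge T/(2W).
$$

Call a table *large* if its vector $y$ of word counts satisfies $\zeta\cdot y\ge3L^{2/3}$. For a table with $\zeta\cdot\tau\ge\epsilon'$ and $j\ge6L^{2/3}/\epsilon'$ tokens, $\zeta\cdot y$ has mean at least $j\epsilon'$ and variance at most $j$. By Chebyshev's inequality, such a table is large with probability at least $1/2$. Since $G(x)=-(1-x)^\alpha$, we have $\sum_{j\ge k}g_j\ge ck^{-\alpha}$. The number of large tables is therefore Poisson, with mean

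$$
\nu\ge cTL^{-2\alpha/3}\ge cL^{\alpha/12}.
$$

Realize the large tables as an initial segment of an i.i.d. sequence that is independent of their number. Condition on this sequence and on all the other tables. Each additional large table increases $\zeta\cdot X_i$ by at least $3L^{2/3}$. So at most one value of their number is compatible with $|\zeta\cdot X_i|\le L^{2/3}$, which holds on $E_i$. A Poisson variable with mean $\nu$ takes any given value with probability at most $\nu^{-1/2}$. This proves (14).

*Step 3: transfer to the posterior.* Under $\mathbb P$, the documents are independent given $\Phi$. For $0<\kappa<1$, a union bound over subsets of documents and (14) give

$$
\mathbb P\Big(\sum_i\mathbf 1_{E_i}\ge\kappa n\Big)\le2^n\big(CL^{-\alpha/24}\big)^{\kappa n}.
$$

Take $\kappa=C'/\log L$, with $C'$ so large that the right side is at most $e^{-(H+4)n}$. By (13), the same event has $\mathbb Q$-probability tending to zero.

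Under $P_*$, the conditional mean of $X_i$ given its length and $\vartheta$ lies in $V$. So $\mathbb E_*\operatorname{dist}(X_i,V)^2\le L$, and $P_*(\operatorname{dist}(X_i,V)>L^{2/3})\le L^{-1/3}$. Moreover, $\mathbb Q$-almost surely,

$$
N_i(S_\epsilon)\le L\,\mathbf 1_{E_i}+L\,\mathbf 1\{\operatorname{dist}(X_i,V)>L^{2/3}\}+L^{5/6}.
$$

The corpus has at least $nL/2$ tokens. Hence

$$
\limsup_{n\to\infty}\mathbb E_*[F_n]\le2\big(\kappa+L^{-1/3}+L^{-1/6}\big)\le\frac C{\log L}.\qquad∎
$$
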